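# Causal EM Can Need a Tower of Exponential Height of Iterations, Even Without Spurious Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal EM scheme of Zaffalon et al. approximates counterfactual bounds by repeatedly maximising the likelihood of a structural causal model with given structural equations. Its authors conjecture that this likelihood has no spurious local maxima. We show that this property gives no elementary bound on the length of a single run. On a fixed polytree with eight nodes, we build models of size polynomial in $n$, and compatible tables of counts with $O(n)$ digits, for which every local maximum is global. From a uniformly random initialisation, with probability at least $1-2^{-n}$, the scheme converges in exact arithmetic to a compatible model. Yet the number of iterations it needs is at least a tower of exponentials of height $2^n$. In the meantime, apart from the first 100 iterations, it reports a value of at least $0.9$ for a counterfactual whose exact bounds lie in $[0,0.1]$. All this survives a small constant relative perturbation of the counts. We also show that the quasi-Markovian graphs are exactly those that admit an elementary bound.

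## 1. Introduction

Data rarely determine a counterfactual probability, even when the structural equations are known. Many distributions of the latent variables explain the same observations, and one has to report the interval of values that they span.

Zaffalon et al. (2023a) propose two ways to compute this interval. The first maps the causal model to a credal network. It applies to *quasi-Markovian* models, where no endogenous variable has two exogenous parents. The second, called EMCC, applies to all acyclic models. It runs expectation-maximisation (EM) from several random points and evaluates the query in each resulting model. The answers are guaranteed to lie inside the exact interval provided that the runs reach the global maximum of the likelihood.

That proviso has so far been discussed in terms of local maxima. Appendix B of their paper conjectures that there are no spurious ones when the data are compatible with the model. A companion paper regards saddle points as harmless, because the initialisation can be perturbed (Zaffalon et al., 2023b, Section 3). It is natural to hope for a bound on the number of iterations whenever the conjectured property holds.

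We show that no elementary bound of this kind exists. Let $\operatorname{tow}(0):=1$ and $\operatorname{tow}(k+1):=2^{\operatorname{tow}(k)}$. Our instances have size polynomial in $n$, with the data given as counts, and they have the conjectured property. With high probability a randomly initialised run converges to a global maximum, but it is still far from one after $\operatorname{tow}(2^n)$ iterations. This takes one variable with five exogenous parents. With two parents we obtain $\operatorname{tow}(n)$. Quasi-Markovianity, introduced for the credal network mapping, thus also marks the limit of worst-case guarantees for the EMCC.

Earlier negative results on EM concern bad local maxima (Jin et al., 2016) or polynomially slow convergence in singular models (Dwivedi et al., 2020). For $k$-means, Vattani (2011) proves an exponential lower bound. We borrow the idea of a chain of saddle points, each lengthening the stay at the next, from Du et al. (2017), who obtain an exponential bound for gradient descent. Li et al. (2021) use a similar cascade to obtain a bound for softmax policy gradients that is doubly exponential in the effective horizon.

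The closest work we know is by Anagnostides et al. (2026). They prove an exponential bound for multiplicative weights in potential games, and a doubly exponential one for fictitious play by steering it along an exponentially long path. Long paths without shortcuts are classical in local search (Schäffer and Yannakakis, 1991), also on unimodal landscapes (Horn et al., 1994). In our construction each of exponentially many steps *exponentiates* the waiting time, while the model keeps tables of polynomial size and has no spurious maxima. We are not aware of an earlier non-elementary bound for EM, nor of a tower of exponential height for a related scheme.

Section 2 gives the background and Section 3 states the results. Section 4 maps systems of constraints to causal models, and Section 5 builds the system behind the main result. Conclusions are in Section 6. Appendix A contains the proofs, and Appendix B answers some questions about their scope.

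## 2. Background

### 2.1. Structural Causal Models and M-Compatibility

We follow the terminology of Zaffalon et al. (2023a). All variables are finite. A *partially specified structural causal model* (PSCM) consists of exogenous variables $\boldsymbol U$, endogenous variables $\boldsymbol V$, and a structural equation for each endogenous variable. The equations are given as tables and induce an acyclic graph. Adding a probability mass function (PMF) $\theta_U$ for each of the mutually independent exogenous variables gives a *fully specified* model (FSCM), with distribution $P_\theta$.

A dataset $\mathcal D$ of endogenous observations is given by its counts $n(\boldsymbol v)$. Its log-likelihood is
$$l(\theta):=\sum_{\boldsymbol v}n(\boldsymbol v)\log P_\theta(\boldsymbol v).$$
The graph induces a Bayesian network over $\boldsymbol V$, whose maximal log-likelihood $\lambda^*$ is an upper bound on $l$. In our constructions $\lambda^*$ is simply the log-likelihood of the relative frequencies.

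Let $\mathcal K:=\{\theta:l(\theta)=\lambda^*\}$. The data are *M-compatible* if $\mathcal K\neq\emptyset$. The *exact bounds* of a query are its minimum and maximum over $\mathcal K$. A local maximum of $l$ on the product of the closed simplices, strict or not, is *spurious* if it is not global.

### 2.2. Causal Expectation-Maximisation

An EMCC iteration updates all the exogenous PMFs at once:
$$\theta^{t+1}_u:=\frac1{|\mathcal D|}\sum_{\boldsymbol v}n(\boldsymbol v)P_{\theta^t}(u|\boldsymbol v)=\frac{\theta^t_u}{|\mathcal D|}\,\frac{\partial l}{\partial\theta_u}(\theta^t).\tag{1}$$
It never decreases $l$ (Dempster et al., 1977). By the second expression and the Lagrange conditions, every local maximum is a fixed point. Arithmetic is exact throughout. A *random initialisation* draws each $\theta^0_U$ independently and uniformly from its simplex.

In the quasi-Markovian case the scheme is fast. The following bound comes from the argument of Csiszár and Tusnády (1984), and we include it only for comparison.

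**Theorem 1.** *For a quasi-Markovian PSCM, M-compatible data, a positive initialisation and $t\ge1$,*
$$\frac{\lambda^*-l(\theta^t)}{|\mathcal D|}\le\frac1t\sum_{U\in\boldsymbol U}\log\frac1{\min_{u\in\Omega_U}\theta^0_u}.$$

## 3. Beyond Quasi-Markovianity

Let $\mathcal G_r$ be the polytree with endogenous variables $S$ and $V$ and arcs
$$U_0\to S\to V,\qquad U_j\to V\quad(j=1,\dots,r).$$
Say that $\mathcal D$ is *close* to a PMF $\bar P(S,V)$ if $\big|n(s,v)/|\mathcal D|-\bar P(s,v)\big|\le10^{-3}\bar P(s,v)$ for all $s,v$.

**Theorem 2.** *For every sufficiently large $n$ there are a PSCM on $\mathcal G_5$ of size polynomial in $n$, a counterfactual query $\pi=P(V_{S=0}=1\,|\,S=1,V=i^*)$, and a PMF $\bar P(S,V)$ generated by strictly positive exogenous PMFs, such that the following holds for every dataset close to $\bar P$.*

1. *The data are M-compatible, $l$ has no spurious local maxima, and the exact bounds of $\pi$ lie in $[0,0.1]$.*
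2. *With probability at least $1-2^{-n}$ over a random initialisation, and also from the uniform PMFs, the EMCC converges to a point of $\mathcal K$, and yet*
$$\pi(\theta^t)\ge0.9\quad\text{and}\quad\lambda^*-l(\theta^t)\ge10^{-8}|\mathcal D|\qquad\text{for }100\le t\le\operatorname{tow}(2^n).$$

*The non-zero values of $\bar P$ are at least $2^{-O(n)}$. The same statements hold on $\mathcal G_2$ with $\operatorname{tow}(n)$ in place of $\operatorname{tow}(2^n)$, and there the non-zero values of $\bar P$ are $\Omega(1/n)$.*

By the Chernoff bound, a sample from $\bar P$ is close to it with high probability once it has $2^{O(n)}$ records, or polynomially many on $\mathcal G_2$. The counts then have $O(n)$ digits, and one iteration takes polynomially many arithmetic operations. Larger samples do not help.

In practice a run is stopped when the likelihood stalls.

**Corollary 1.** *Stop a run as in Theorem 2(2), on $\mathcal G_5$, at the first iteration that gains less than $\eta|\mathcal D|$ in log-likelihood. If $\eta\ge4/\operatorname{tow}(2^n)$, the output misses $\lambda^*$ by at least $10^{-8}|\mathcal D|$.*

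Zaffalon et al. (2023a, Section 6.1) test M-compatibility by checking whether one run attains $\lambda^*$. With any such tolerance, this test rejects our compatible data with high probability.

The variable $S$ can be removed from $\mathcal G_2$, which leads to a complete classification of graphs. Recall that a function is *elementarily bounded* if a fixed number of iterated exponentials dominates it.

**Corollary 2.** *Fix a causal graph, allowing variables with a single state. Consider the M-compatible instances on it that have no spurious local maxima and whose run from the uniform PMFs converges to a point of $\mathcal K$. The number of iterations this run needs to reach $\lambda^*-l\le\eta|\mathcal D|$ is elementarily bounded in the input size and $1/\eta$ if and only if the graph is quasi-Markovian.*

## 4. From Constraints to Causal Models

### 4.1. The Mapping

A *constraint system* of arity $r\in\{2,\dots,5\}$ has disjoint finite sets of *indices* $I_1,\dots,I_r$. Each index has at most six *labels*, one of which is $0$. An index with more than one label is a *register*. A *configuration* $\boldsymbol z$ assigns a label to each index.

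A *constraint* is a condition on the labels of a set of indices, called its *scope*. A scope contains one index of $I_1$ and at most one of each other $I_j$. We require any two scopes to contain different elements of some $I_j$. Hence a tuple in $I_1\times\dots\times I_r$ covers at most one scope.

Given an integer $N$, we define a PSCM on $\mathcal G_r$ as follows.

- $S=U_0$ takes values in $\{0,\dots,r\}$.
- For $j\ge1$, the states of $U_j$ are the pairs $(i,c)$, where $i\in I_j$ and $c$ is a label of $i$. Each pair $(i,0)$ appears in $N^{11}$ identical copies.
- If $S=j\ge1$, then $V$ is the index of $U_j$.
- If $S=0$, then $V=1$ when the indices of $U_1,\dots,U_r$ cover the scope of a constraint and their labels violate it. Otherwise $V=0$.

Equation (1) multiplies all copies of a state by the same factor, so we merge them in the analysis. Write $\theta_{(i,c)}=\alpha_i\,p_i(c)$, where $\alpha_i$ is the probability of index $i$. The *weight* $\omega_e$ of a constraint $e$ is the product of the $\alpha_i$ over its scope. The *cost* $C(\boldsymbol z)\in[0,1]$ is the total weight of the constraints that $\boldsymbol z$ violates. Then
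$$\Psi:=P_\theta(V=1|S=0)=\mathbb E_p[C(\boldsymbol z)],$$
where the labels $z_i\sim p_i$ are independent.

The records with $S\ge1$ hold $\alpha$ near prescribed values. Those with $S=0$ will ask for a small $\Psi$, so that the EMCC acts as a local search on $C$.

### 4.2. Slow Systems

Suppose that the only way to lower the cost is to change two registers together, and that changing either alone has no effect. If the new labels have probability about $\delta$, each grows at a relative rate of about $\delta$. The change then takes about $1/\delta$ iterations. Meanwhile all other alternative labels decay geometrically, including those needed for the next change. So the next waiting time is exponential in $1/\delta$. The following definition lists what is needed to repeat this argument.

Fix a positive *nominal* PMF $\bar a$ on each $I_j$, and call nominal the weights given by $\alpha=\bar a$. If $\boldsymbol z^k$ and $\boldsymbol z^{k+1}$ differ in exactly two registers, their *square* $Q_k$ consists of them and of the two *intermediate* configurations, in which only one of those registers has changed. An *exit* is a change of one register that leads out of $Q_k$.

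**Definition 1.** The system is *$(N,L)$-slow*, with $L\ge2$, if (S1) and (S2) hold, and there are configurations $\boldsymbol z^0=\boldsymbol 0,\boldsymbol z^1,\dots,\boldsymbol z^L$ such that (S3)–(S6) hold for all weights within a factor two of the nominal ones. Here $0\le k<L$, $\nu_0:=1/N$, and $\nu_k:=2^{-N}$ for $k\ge1$.

- **(S1)** There are at most $N$ indices. All have $\bar a_i\ge2^{-N}$, and registers have $\bar a_i\ge2/N$. Some *idle* index of $I_1$ is in no scope and has $\bar a_i\ge0.49$.
- **(S2)** The scope of a *main* constraint consists of an index $i^*\in I_1$ with $\bar a_{i^*}=1/2$ and one or two indices with $\bar a_i=0.99$. This constraint is violated whenever a certain register has label $0$.
- **(S3)** $\boldsymbol z^k$ and $\boldsymbol z^{k+1}$ differ in exactly two registers, and $C(\boldsymbol z^{k+1})\le C(\boldsymbol z^k)-\nu_k$. Both intermediate configurations violate the same constraints as $\boldsymbol z^k$, and these include the main one.
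- **(S4)** Every exit from $\boldsymbol z^k$ raises the cost by at least $\nu_k$. No exit from an intermediate configuration lowers it.
- **(S5)** No change of one register repairs a constraint violated by $\boldsymbol z^0$. The configuration $\boldsymbol z^L$ violates no constraint.
- **(S6)** Every local minimum of $p\mapsto\mathbb E_p[C]$ has value zero.

To such a system we associate the PMF $\bar P$ given by
$$\bar P(S=0)=5\cdot10^{-8},\qquad\bar P(V=1|S=0)=0.03,\qquad\bar P(V=i|S=j)=\bar a_i\quad(i\in I_j),$$
with $S=1,\dots,r$ equally probable.

**Theorem 3.** *For $N$ larger than an absolute constant, consider the PSCM of an $(N,L)$-slow system. Then $\bar P$ is generated by strictly positive exogenous PMFs. For every dataset close to $\bar P$, statements 1 and 2 of Theorem 2 hold with $\operatorname{tow}(L)$ in place of $\operatorname{tow}(2^n)$ and $e^{-N/20}$ in place of $2^{-n}$.*

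In both applications we take $\beta:=1/(200(n+2))$ and $N:=2\beta^{-5}$.

**Example 1.** Let $I_1$ contain Boolean registers $X_1,\dots,X_n$, and let $I_2$ contain Boolean registers $Y_1,\dots,Y_n$. The constraints are
$$X_k=Y_k=1\quad(k\le n),\qquad X_{k+1}\le Y_k,\qquad Y_{k+1}\le X_k\quad(k<n).$$
The main one is $X_n=Y_n=1$. Give nominal probability $1/2$ to $X_n$, $0.99$ to $Y_n$, and $\beta$ to the other registers. One extra index in each set takes the remaining mass. Let $\boldsymbol z^k$ have ones exactly in the first $k$ pairs.

Both $\boldsymbol z^k$ and the intermediate configurations violate just the constraints $X_m=Y_m=1$ with $m>k$, and no exit from them repairs one. Every exit from $\boldsymbol z^k$ violates a new constraint, and all weights are at least $\beta^2/2$. This gives (S3)–(S5).

For (S6), suppose that at a local minimum the first $k-1$ pairs equal $(1,1)$ with certainty. Then every term of $\mathbb E_p[C]$ is non-increasing in $p_{X_k}(1)$ and $p_{Y_k}(1)$, and one term strictly decreases with their product. So both equal one, and induction gives (S6). The system is therefore $(N,n)$-slow.

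## 5. A Counter with Exponentially Many Steps

Example 1 uses each register once. To obtain exponential length we reuse registers, by means of a train of *wheels* numbered $0,\dots,n$. Half a turn of a wheel causes two half-turns of the wheel below it.

Wheel $k$ is a pair of registers $X_k,Y_k$. Their labels are in $\mathbb Z_6$ if $k\ge1$ and in $\{0,3\}$ if $k=0$. The *target* of the top wheel is $T_n:=3$. For $k\ge1$, set
$$T_{k-1}:=\begin{cases}3&\text{if }\{X_k\bmod3,\ Y_k\bmod3\}\text{ is }\{1\}\text{ or }\{1,2\},\\0&\text{otherwise.}\end{cases}$$
Thus, if $\{X_k,Y_k\}$ is $\{s\}$ or $\{s,s+1\}$, then $T_{k-1}=3$ exactly when $s\equiv1\pmod3$.

For $k\ge1$, the *distances* $d,d'\in\{0,\dots,5\}$ of the two registers are $T_k-X_k$ and $T_k-Y_k$ modulo six. The *lag* of the wheel is
$$h_k:=\begin{cases}\max\{d,d'\}&\text{if }|d-d'|\le1,\\6&\text{otherwise.}\end{cases}$$
For the bottom wheel, $h_0:=0$ if $X_0=Y_0=T_0$, and $h_0:=1$ otherwise.

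The *wheel constraints* are arranged in levels. Level $0$ contains only $H_{0,1}$, which requires $h_0<1$. Level $k\ge1$ contains
$$H_{k,m}:\ h_k<m\quad(m=1,\dots,6),\qquad\qquad B_k:\ X_k=Y_k\ \text{ or }\ h_{k-1}=0.$$
Each of them reads at most two adjacent wheels. We order them from light to heavy by level, and within a level by
$$H_{k,2}\prec H_{k,3}\prec H_{k,4}\prec H_{k,5}\prec B_k\prec H_{k,6}\prec H_{k,1}.$$
The heaviest, $H_{n,1}$, says that $X_n=Y_n=3$. It is the main constraint.

Two more Boolean registers $A,A'$ hold the wheels still at the beginning. They appear in $2n+3$ *starter constraints*:
$$A=A'=1,\qquad(A=1\text{ or }Y_k=0),\qquad(A'=1\text{ or }X_k=0)\qquad(0\le k\le n).$$

The set $I_1$ has one single-label index for each constraint. The scope of a constraint consists of this index and the registers it reads. The set $I_2$ contains $A$ and the $X_k$ with $k$ even, and $I_3$ contains $A'$ and the $Y_k$ with $k$ even. The remaining $X_k$ go to $I_4$ and the remaining $Y_k$ to $I_5$.

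The registers $X_n,Y_n$ have nominal probability $0.99$, and the others have $\beta$. In $I_1$, the index of the main constraint has probability $1/2$. The other probabilities in $I_1$ are chosen so that:

- each starter constraint has nominal weight $\beta^5$;
- the $m$-th heaviest wheel constraint after the main one has nominal weight $\beta^5100^{-m}$.

Since a constraint reads at most four registers, these probabilities sum to at most $(2n+4)\beta=0.01$. One extra index in each $I_j$ takes the remaining mass.

**Theorem 4.** *For all sufficiently large $n$, this system is $(N,2^{n+2}-2)$-slow.*

## 6. Conclusions

The absence of spurious local maxima does not make the EMCC efficient. Beyond quasi-Markovian graphs, a convergent run can need a non-elementary number of iterations. With five exogenous parents, the height of the tower can be exponential in a power of the input size. Any general guarantee therefore needs further assumptions on the structural equations, or a change in the scheme.

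We have no matching upper bound, and we do not know whether still slower convergence is possible. Our results do not cover canonical specifications, or variants of the EMCC that add pseudo-counts or perturb the iterates during a run.

## Appendix A. Proofs

**Proof of Theorem 1.** Let $\Omega_U^{\boldsymbol v}$ be the set of states of $U$ consistent with the record $\boldsymbol v$. Quasi-Markovianity gives $P_\theta(\boldsymbol v)=\prod_U\theta(\Omega_U^{\boldsymbol v})$ for the observed records. Hence (1) multiplies $\theta_u$ by
$$g_u(\theta):=\sum_{\boldsymbol v:\,u\in\Omega_U^{\boldsymbol v}}\frac{n(\boldsymbol v)}{|\mathcal D|\,\theta(\Omega_U^{\boldsymbol v})}.$$
Take $\theta^*\in\mathcal K$. If $\theta_u^*>0$, then $g_u(\theta^*)=1$, and Jensen's inequality gives
$$\log g_u(\theta)\ge\sum_{\boldsymbol v:\,u\in\Omega_U^{\boldsymbol v}}\frac{n(\boldsymbol v)}{|\mathcal D|\,\theta^*(\Omega_U^{\boldsymbol v})}\log\frac{\theta^*(\Omega_U^{\boldsymbol v})}{\theta(\Omega_U^{\boldsymbol v})}.$$
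Multiplying by $\theta_u^*$ and summing, we get
$$\sum_{U,u}\theta_u^*\log(\theta_u^{s+1}/\theta_u^s)\ge(\lambda^*-l(\theta^s))/|\mathcal D|.$$
Sum over $s<t$ and use the monotonicity of $l(\theta^s)$. ∎

### A.1. The Iteration in a Slow System

Fix an $(N,L)$-slow system with $N$ large, and a dataset close to $\bar P$. Let $w$ and $f_j$ be the relative frequencies of $S=0$ and $S=j$. Let $q$ be that of $V=1$ given $S=0$, and $a_i$ that of $V=i$ given $S=j$. Closeness implies
$$4\cdot10^{-8}\le w\le10^{-7},\qquad f_j\ge0.1,\qquad0.02\le q\le0.04,\qquad|a_i/\bar a_i-1|\le0.01.$$

Primes denote values at the next iteration. The variable $U_0$ contributes a separate concave term to $l$ and is fitted in one iteration, so we ignore it. Let $\Psi_{ic}$ be the probability of $V=1$ given $S=0$ and $U_j=(i,c)$. Equation (1) reads $\theta'_{(i,c)}=m_{ic}\theta_{(i,c)}$, where
$$\begin{aligned}m_{ic}&=(1-f_j-w)+f_j\frac{a_i}{\alpha_i}+w\left(q\frac{\Psi_{ic}}{\Psi}+(1-q)\frac{1-\Psi_{ic}}{1-\Psi}\right)\\&=1-f_j+f_j\frac{a_i}{\alpha_i}-\rho\,(\Psi_{ic}-\Psi),\qquad\qquad\rho:=\frac{w(\Psi-q)}{\Psi(1-\Psi)}.\end{aligned}\tag{2}$$

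In the first line, $1-f_j-w\ge0.1$ because $r\ge2$. The last term contributes $w$ times a probability to $\alpha_i'$. Therefore
$$m_{ic}\ge0.1,\qquad\alpha_i'\ge a_i/10,\qquad|\alpha_i'-a_i|\le0.9\,|\alpha_i-a_i|+w.\tag{3}$$

Put $\kappa:=\max_i|\alpha_i/a_i-1|$. The second line of (2) gives $\kappa'\le0.9\kappa+|\rho|(1+\kappa)$. So, for $0\le\rho\le0.05$,
$$\kappa'\le0.95\,\kappa+\rho,\qquad\|\theta'_{U_j}-\theta_{U_j}\|_1\le\kappa+\rho.\tag{4}$$

Call $\theta$ *settled* if $|\alpha_i-a_i|\le10^{-4}$ for all $i$. By (3), every fixed point is settled, and so is every iterate with $t\ge100$. For settled $\theta$, the idle index gives $1-\Psi\ge0.48$. Hence
$$\Psi\ge q\quad\Longrightarrow\quad4w(\Psi-q)\le\rho\le\min\{3w,\ 150w(\Psi-q)\}.\tag{5}$$

The query $\pi$ is the probability of $V=1$ when $S=0$ and $U_1$ has index $i^*$. In particular $\Psi\ge\alpha_{i^*}\pi$. If $\theta$ is settled and $\boldsymbol z\sim p$ violates the main constraint with probability at least $0.99$, then (S2) and (5) give
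$$\pi\ge0.98^2\cdot0.99>0.9,\qquad\Psi\ge0.4,\qquad\rho\ge w.\tag{6}$$

We measure the distance of $p$ from $\boldsymbol z^k$ by the sum of odds
$$R_k:=\sum_i\sum_{c\ne z_i^k}\frac{p_i(c)}{p_i(z_i^k)}.$$
It bounds the probability that $\boldsymbol z\neq\boldsymbol z^k$.

**Lemma 1.** *Let $\theta^0$ be positive, with $\alpha_i\ge1/(2N)$ for all $i$ and $R_0\le N^{-9}$. Put $t_0:=100+20N$. Then $R_0\le N^{-5}$ for $t\le t_0$. Moreover, for all $t\ge t_0$,*
$$\Psi>q\qquad\text{and}\qquad\kappa\le10^{-3}(\Psi-q).\tag{7}$$

*Proof.* By (2) and (3), $m_{ic}/m_{i0}\le1+10|\rho|$. While $R_0\le0.01$, the main constraint bounds $\Psi$ from below, and the idle index bounds $1-\Psi$ from below. This gives $|\rho|=O(N^3)$ at $t=0$. It gives $|\rho|=O(1)$ afterwards, since then $\alpha_i\ge a_i/10$. Hence $R_0=O(N^{-6})$ up to $t=100$.

From then on, (5) and (6) give $0<\rho\le3w$ as long as $R_0\le0.01$. If the other exogenous variables all carry label $0$, then by (S5) replacing $(i,0)$ with $(i,c)$ cannot turn $V=1$ into $V=0$. Thus $\Psi_{i0}-\Psi_{ic}\le R_0$, and
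$$R_0'\le R_0(1+10\rho R_0)\le R_0(1+R_0).$$
So $R_0$ at most doubles in the next $20N$ iterations. At time $t_0$, (4) gives $\kappa\le0.95^{20N}2^{N+1}+60w\le10^{-4}$. Together with (6), this proves (7) at $t_0$.

Suppose now that (7) holds at some time. Then $\rho\le1.5\cdot10^{-5}(\Psi-q)$ by (5). Since $r\le5$, (4) yields
$$\Psi'-q\ge\Psi-q-5(\kappa+\rho)\ge0.99\,(\Psi-q),\qquad\kappa'\le0.965\cdot10^{-3}(\Psi-q).$$
So (7) is preserved. ∎

For $t\ge t_0$ we consequently have $0<\rho\le1$ and $m_{ic}\in[0.99,1.01]$. The current weights are within a factor two of the nominal ones, so (S3)–(S5) apply at every iteration.

For a register $i$ and a label $c\neq z_i^k$, let $\Delta_{ic}$ be the expected cost with $z_i$ set to $c$, minus the expected cost with $z_i$ set to $z_i^k$. Then $\Delta_{ic}=\alpha_i(\Psi_{ic}-\Psi_{iz_i^k})$. By (2), (S1) and the mean value theorem, one iteration multiplies the odds $p_i(c)/p_i(z_i^k)$ by
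$$\exp(-\gamma\Delta_{ic})\qquad\text{for some }\gamma\in[\rho/2,\ N\rho].\tag{8}$$

**Lemma 2.** *Consider a run as in Lemma 1. Let $k<L$ and $\nu:=\nu_k$. Suppose that $R_k\le\delta\le\nu^5$ at some time $t_k\ge t_0$.*

*(a) $R_k\le2\delta$ during the next $\lfloor\nu/(3\delta)\rfloor$ iterations.*

*(b) There is $t_{k+1}\in(t_k,\infty]$ such that $\boldsymbol z\in Q_k$ with probability at least $1-\delta$ whenever $t_k\le t<t_{k+1}$. If $t_{k+1}$ is finite, then $R_{k+1}\le\exp(-\nu^2/(48\delta))$ at that time. If it is infinite, then $\sum_t\rho_t<\infty$.*

*Proof.* Write $R_k=x+y+\varepsilon$. Here $x$ and $y$ are the odds of the two new labels of $\boldsymbol z^{k+1}$, and $\varepsilon$ is the sum of all other odds. The probability that $\boldsymbol z\notin Q_k$ is at most $\varepsilon$. Note that $\nu\le1/N$ is small.

*Three inequalities.* We claim that, when $\varepsilon\le\nu/20$,
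$$\rho\left(\frac{\nu\min\{y,1\}}6-\frac{2\varepsilon}\nu\right)\le\log\frac{x'}x\le\frac{\rho\,(y+\varepsilon)}\nu,\tag{9}$$
$$\varepsilon'\le\varepsilon\,e^{\rho\varepsilon/\nu},\tag{10}$$
$$\varepsilon'\le\varepsilon\,e^{-\rho\nu/16}\qquad\text{if }x,y\le1,\tag{11}$$
and that (9) also holds with $x$ and $y$ exchanged.

Let $\hat y$ be the probability of the second new label, so that $\min\{y,1\}/3\le\hat y\le y$. Inside $Q_k$, by (S3), adopting the first new label changes the cost by an amount in $[-1,-\nu]$ if the second is present, and by zero otherwise. Its $\Delta$ therefore lies between $-(y+\varepsilon)$ and $-\nu\hat y+2\varepsilon$. With (8), this gives (9).

No exit from $Q_k$ lowers the cost. For $\boldsymbol z^k$ and the intermediate configurations this is (S4). For $\boldsymbol z^{k+1}$ it follows from (S3) and (S4) at the next step, or from (S5) if $k+1=L$. So every term of $\varepsilon$ has $\Delta\ge-\varepsilon$, which gives (10).

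If $x,y\le1$, then $\boldsymbol z=\boldsymbol z^k$ with probability at least $e^{-\varepsilon}/4\ge1/5$. By (S4), every term of $\varepsilon$ then has $\Delta\ge\nu/5-\varepsilon\ge\nu/8$. This gives (11).

*Waiting.* Let $\tau$ be the sum of $\rho$ over the iterations performed since $t_k$. By (9) and (10), $R_k'\le R_ke^{\rho R_k/\nu}$. Since $e^{2/3}<2$, induction gives $R_k\le2\delta$ as long as $\tau\le\nu/(3\delta)$. As $\rho\le1$, this proves (a).

Let $t^*\ge t_k$ be the first time at which $\max\{x,y\}\ge1$. Up to that time, (11) gives
$$\varepsilon\le\delta e^{-\nu\tau/16},\qquad\sum_{t_k\le t<t^*}\rho_t\varepsilon_t\le32\delta/\nu,\tag{12}$$
where the second bound follows from $\varepsilon-\varepsilon'\ge\nu\rho\varepsilon/32$.

Suppose that $t^*=\infty$. Then (9) and (12) keep $x$ and $y$ bounded away from zero. If $\sum_t\rho_t$ diverged, (9) would then force $x\to\infty$, a contradiction. So (b) holds with $t_{k+1}=\infty$.

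Assume from now on that $t^*$ is finite. At that time $\tau>\nu/(3\delta)$, and hence
$$\varepsilon\le\bar\varepsilon:=\delta\exp\!\big(-\nu^2/(48\delta)\big).$$
In particular $\bar\varepsilon\le\delta\exp(-\nu^{-3}/48)$, which is smaller than any fixed power of $\nu$ when $N$ is large.

*Both registers move.* Say that $x\ge1$ at time $t^*$. Before then we have $x,y<1$ and $\log(x'/x)\le1$. Use $e^s-1\le2s$ on $[0,1]$ and $e^s-1\ge s$ in (9) to obtain
$$x'-x\le\frac{2\rho\,(xy+\varepsilon)}\nu,\qquad y'-y\ge\rho\left(\frac{\nu xy}6-\frac{2\varepsilon}\nu\right).$$
It follows that $x'-x\le12\nu^{-2}(y'-y)+26\nu^{-3}\rho\varepsilon$. Summing and using (12), at time $t^*$ we have
$$1-\delta\le12\nu^{-2}y+832\,\delta\nu^{-4}.$$
Since $\delta\le\nu^5$, both $x$ and $y$ are at least $\nu^2/24$ at that time.

*Crossing.* Let $\sigma$ be the sum of $\rho$ since $t^*$. As long as $\sigma\le\nu/(3\bar\varepsilon)$, (10) gives $\varepsilon\le2\bar\varepsilon\le\delta$. In this period, by (9) and induction, each iteration increases $\log x$ and $\log y$ by at least
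$$\rho\left(\frac{\nu^3}{144}-\frac{4\bar\varepsilon}{\nu}\right)\ge\frac{\rho\,\nu^3}{200}.$$

Let $t_{k+1}$ be the first time at which $\sigma\ge\nu/(6\bar\varepsilon)$. If there is none, then $\sum_t\rho_t<\infty$ and (b) holds. Otherwise $\sigma\le\nu/(3\bar\varepsilon)$ at that time, because $\rho\le1$. Using $e^s\ge s^2/2$, we get
$$x,y\ge\frac{\nu^2}{24}\exp\frac{\nu^4}{1200\,\bar\varepsilon}\ge\frac1{\bar\varepsilon}.$$
Therefore $R_{k+1}\le\varepsilon+1/x+1/y\le4\bar\varepsilon\le\exp(-\nu^2/(48\delta))$. ∎

**Proof of Theorem 3.**

*Compatibility and exact bounds.* Set $\alpha=a$. The positive $p$ form a connected set. On it $\Psi$ exceeds $0.4$ near $\boldsymbol z^0$ and tends to zero near $\boldsymbol z^L$. So some positive $p$ has $\Psi=q$, and it reproduces the data. The same argument applies to $\bar P$. On $\mathcal K$ we have $\pi\le q/a_{i^*}<0.1$.

*Local maxima.* Let $\theta$ be a local maximum. Its log-likelihood is finite, since this holds on the dense set of positive parameters. It is a fixed point, so it is settled. With $\alpha$ fixed, $l$ depends on $p$ only through $q\log\Psi+(1-q)\log(1-\Psi)$. There are three cases.

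- If $\Psi<q$, move the PMF of the register in (S2) towards label $0$. Along this segment $\Psi$ is affine and ends above $0.4$. So $l$ initially increases, a contradiction.
- If $\Psi>q$, then (4) and (5) give $\kappa\le60w$, so the weights are within a factor two of the nominal ones. Also, $p$ is a local minimum of $\Psi$. Then (S6) gives $\Psi=0$, a contradiction.
- If $\Psi=q$, then $\rho=0$, and (4) gives $\alpha=a$. Hence $\theta\in\mathcal K$.

*Initialisation.* A uniform point of a simplex is a normalised vector of independent standard exponential variables. Consider the event that the variables of the non-zero labels are all at most $N/10$, and that for each index the copies of label $0$ have a sum in $[0.9N^{11},1.1N^{11}]$. By the Chernoff and union bounds, it fails with probability at most
$$5Ne^{-N/10}+2Ne^{-N^{11}/300}\le e^{-N/20}.$$
On this event $R_0\le N^{-9}$ and $\alpha_i\ge1/(2N)$, so Lemma 1 applies. The uniform PMFs satisfy the same inequalities.

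*The tower.* Put $b_1:=2^{3N}$ and $b_{k+1}:=2^{b_k}$, so that $b_k\ge\operatorname{tow}(k+1)$. Put $\delta_0:=N^{-5}$, and $\delta_k:=b_k^{-2}$ for $k\ge1$. Then
$$\delta_k\le\nu_k^5,\qquad\exp\!\big(-\nu_k^2/(48\delta_k)\big)\le\delta_{k+1}.$$
For $k=0$ the second inequality is $e^{-N^3/48}\le2^{-6N}$. For $k\ge1$ it follows from $4^{-N}b_k^2/48\ge2b_k$.

Apply Lemma 2 successively from $t_0$, with $\delta=\delta_k$. If $k\le L-2$, the whole of $Q_k$ violates the main constraint. So (6) gives $\rho\ge w$ between $t_k$ and $t_{k+1}$, and $t_{k+1}$ must be finite. At $k=L-1$, part (a) keeps $R_{L-1}\le2\delta_{L-1}$ for at least $b_{L-1}\ge\operatorname{tow}(L)$ further iterations.

Together with Lemma 1, this shows that (6) holds for $100\le t\le\operatorname{tow}(L)$. For these $t$ we have $\pi\ge0.9$, and Pinsker's inequality gives
$$\lambda^*-l\ge2w(\Psi-q)^2|\mathcal D|\ge10^{-8}|\mathcal D|.$$

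*Convergence.* If $t_L$ were finite, we would have $\Psi\le R_L\le\delta_L<q$ at that time, contrary to (7). Hence $\sum_t\rho_t<\infty$. By (4), $\sum_t\kappa_t<\infty$ as well, and the iterates have finite total variation. They therefore converge. In the limit $\alpha=a$ and, by (5), $\Psi=q$. So the limit is in $\mathcal K$. ∎

### A.2. The Counter

**Proof of Theorem 4.** Conditions (S1) and (S2) hold by construction, since all nominal probabilities are at least $\beta^5100^{-7n}$.

Take any weights within a factor two of the nominal ones. Each starter constraint weighs at least $1/N$. Each wheel constraint weighs at least $24$ times as much as all lighter wheel constraints together. So, if a change affects only wheel constraints, the heaviest one affected decides the sign of the change in cost. The size of that change is at least $2^{-N}$.

*The path.* From $\boldsymbol z^0=\boldsymbol 0$, obtain $\boldsymbol z^1$ by setting $A=A'=1$. Afterwards, repeatedly take the lowest wheel $j$ with positive lag. If $j\ge1$, add one to both its registers. If $j=0$, set both to $T_0$. Stop when all lags are zero.

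The following invariant holds: $X_k=Y_k$ and $h_k\le3$ for every $k$, and the wheels with positive lag form an interval $\{j,\dots,n\}$, which is empty at the end. Initially $h_n=3$ and the other lags vanish. A move lowers $h_j$ by one and can affect no other lag except $h_{j-1}$. For $j\ge1$, the common label is congruent to $-h_j$ modulo three. There are thus two cases.

- If $h_j\in\{2,3\}$, the move switches $T_{j-1}$. Wheel $j-1$ gets lag $3$, or lag $1$ if $j=1$, and wheel $j$ keeps a positive lag.
- If $h_j=1$, the move leaves $T_{j-1}$ unchanged, and wheel $j$ leaves the interval.

A move of wheel $0$ just removes it from the interval. This proves the invariant.

Let $\mu_k$ be the number of moves needed to clear a fresh lag of wheel $k$. Then $\mu_0=1$ and $\mu_k=3+2\mu_{k-1}$. Hence $L=1+\mu_n=2^{n+2}-2$. The main constraint is violated until the last move, and $\boldsymbol z^L$ violates nothing.

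*The first square.* The configuration $\boldsymbol z^0$ and its two intermediate configurations violate exactly $A=A'=1$ and $H_{n,1},H_{n,2},H_{n,3}$. Passing to $\boldsymbol z^1$ repairs the first of these and changes nothing else. An exit changes one wheel register. It leaves $h_n\ge3$, so it repairs nothing. From $\boldsymbol z^0$ it also violates a new starter constraint. This proves (S5), and (S3) and (S4) for the first square.

*The other squares.* Here $A=A'=1$. Changing $A$ or $A'$ violates a starter constraint and repairs nothing, while other changes leave the starter constraints satisfied. Let $j$ be the moving wheel.

The intermediate configurations have the same targets and lags as the initial corner. They satisfy all the $B$ constraints, because $h_{j-1}=0$ if $j\ge1$. The full move repairs $H_{j,h_j}$, and any constraint it newly violates has level $j-1$. This proves (S3).

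For (S4), consider an exit at wheel $i$ from the initial corner or from an intermediate configuration. Only $H$ constraints are violated before the exit. So it can repair only $H$ constraints of levels $i$ and $i-1$.

If $h_i$ increases, a constraint of level $i$ becomes violated and none of that level is repaired, so the cost rises. This covers every exit at wheel $0$, since such an exit exists only when $j>0$.

Suppose that $i\ge1$ and that the lag does not increase from its value $h$. The new distances are then at most $h$ and differ by at most one. The unchanged register of the wheel has distance $h$ or $h-1$.

- If it has distance $h$, the other now has distance $h$ or $h-1$. This is an exit only if $i\ne j$ and the new distance is $h-1$. Then $h>0$, so $i>j$ and $h_{i-1}>0$. No target or lag changes, and $B_i$ becomes violated.
- If it has distance $h-1$, then $i=j$. To leave the square, the other register must now have distance $h-2$, so $h\in\{2,3\}$. The target $T_{j-1}$ switches as in the full move, and hence $B_j$ becomes violated. The only repaired constraint is $H_{j,h}$, which is lighter than $B_j$.

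In both cases the cost rises. This proves (S4).

*Local minima.* Let $p$ be a local minimum of $\mathbb E_p[C]$. As in Example 1, $A=A'=1$ with certainty, so the starter constraints can be ignored.

The function $\mathbb E_p[C]$ is affine in each $p_i$. Within the face determined by the supports of the $p_i$, its average over a product of small symmetric neighbourhoods equals its value at $p$. Local minimality makes it constant there, and hence, as a polynomial, on the whole face. So all configurations in the support of $p$ have the same cost. By the ordering of the weights, they violate the same constraints. In particular each lag is constant on the support.

Suppose that $h_k=6$. Let $c$ be a most probable label of $Y_k$, and set $X_k:=c$. With probability at least $1/6$ this repairs $H_{k,6}$. It cannot newly violate any $H_{k,m}$, since all were violated. Nor can it newly violate $B_{k+1}$, since $h_k$ was already positive. The other constraints it may affect are lighter than $H_{k,6}$, and together weigh at most $1/24$ as much. So the expected cost decreases. As it is affine in $p_{X_k}$, this contradicts local minimality.

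All lags are therefore at most five. For $k\ge1$ we have $\{X_k,Y_k\}=\{s\}$ or $\{s,s+1\}$, with $s=T_k-h_k$. By downward induction from $T_n=3$, every target is constant on the support.

Suppose that some lag is positive, and let $k$ be the lowest such wheel. If $k\ge1$, put $s:=T_k-h_k$ and $s^+:=s+1$. If $k=0$, put $s^+:=T_0$ and let $s$ be the other label. The support of wheel $k$ lies in
$$\{(s,s),\ (s,s^+),\ (s^+,s)\}.$$
Fix the other wheels anywhere in their supports. These three pairs have equal cost, because they give the same lags and, if $k\ge1$, $h_{k-1}=0$. The pair $(s^+,s^+)$ has lower cost: it repairs $H_{k,h_k}$ and can newly violate only constraints of level $k-1$.

Thus, on the labels $s$ and $s^+$, the expected cost is a constant minus a positive multiple of $p_{X_k}(s^+)\,p_{Y_k}(s^+)$. This product is zero at $p$ and positive at arbitrarily close points, a contradiction. Hence all lags vanish and the cost is zero. This proves (S6). ∎

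### A.3. The Main Statements

**Proof of Theorem 2.** Apply Theorem 3 to the systems of Theorem 4 and Example 1. In both, $N=O(n^5)$ and $e^{-N/20}\le2^{-n}$. Each exogenous variable has $O(N^{12})$ states, so the tables have polynomial size. The bounds on $\bar P$ follow from the nominal probabilities. ∎

**Proof of Corollary 1.** At $t=100$ we have $\alpha_i\ge a_i/10$ and $0.4\le\Psi\le0.52$. Hence $\lambda^*-l\le3|\mathcal D|$, and the run stops by iteration $101+3/\eta\le\operatorname{tow}(2^n)$. The claim follows from Theorem 2 and the monotonicity of $l$. ∎

**Proof of Corollary 2.** Theorem 1 settles the quasi-Markovian case. Otherwise some $V$ has two exogenous parents $U_1,U_2$. Give every other variable a single state.

Take the states of $U_1$ and $U_2$ from the PSCM of Example 1, call them *ordinary*, and add two states *ask* and *skip* to each variable. Let $V$ report the mode (ordinary, ask or skip) of both variables. If both are ordinary, it also reports the bit previously reported when $S=0$. If one is ordinary and the other asks, it also reports the index of the ordinary one.

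Choose data in which the two modes are independent, with frequencies $(w,f,f)$, where $w=5\cdot10^{-8}$ and $f=(1-w)/2$. Let the additional reports follow $\bar P$. Counts of polynomial size suffice.

The mode probabilities are fitted in one iteration. Among the records in which $U_j$ is ordinary, a fraction $w$ report the bit, a fraction $f$ report its index, and the rest say nothing more about it. Its conditional PMF on the ordinary states therefore starts uniform and follows (2) exactly.

The normalised log-likelihood is a sum of concave terms for the modes and $w$ times the previous terms in $(\alpha,p)$. So there are no spurious local maxima, and the run converges to a point of $\mathcal K$. It nevertheless has a gap of at least $10^{-8}w|\mathcal D|$ for $\operatorname{tow}(n)$ iterations. ∎

## Appendix B. Questions and Answers

> **Q1.** Are the bounds themselves this hard to compute?

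No. On a fixed graph, the existence of a compatible model with a query above a given rational threshold is an existential sentence over the reals of polynomial size. It can be decided in polynomial space (Canny, 1988). Theorem 2 is an unconditional statement about the EMCC.

> **Q2.** The construction needs exact ties. Why does sampling noise not break them?

By (S3), tied configurations violate the very same constraints. The ties come from the structural equations, whereas the data affect only the weights.

> **Q3.** What is the role of the replicated states?

They only make the hypothesis of Lemma 1 likely under a random initialisation. Without them the models have $O(n)$ exogenous states, and the conclusions hold for every initialisation satisfying that hypothesis. We have not optimised the exponents or the constants, and we make no claim about typical models.
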